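# REPS: Solving Noisy Inverse Problems in Finite Time When Re-equilibration Decorrelates the Measurement

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free posterior samplers often correct their errors with Langevin dynamics. The usual justification is that the dynamics reaches equilibrium, which can take exponentially long. We show that much less is needed. We introduce REPS, a single-trajectory sampler that starts from a prior sample and reveals the measurement gradually. Consider Gaussian noise, any prior, and any operator $A$ for which $A(X)$ has a finite fourth moment. On average over data from the model, the KL error of REPS is bounded by an autocorrelation of $A$ along dynamics started at the ground truth, plus explicit implementation errors. No spectral gap or warm start is assumed, and a learned score needs only $L^2$ accuracy under the prior.

We deduce polynomial-time sampling in total variation in two settings. The first is two-dimensional Markov random field priors with bounded smooth local interactions and operators, provided that average point-to-set correlations of the measured features decay exponentially at the given and all higher noise levels. The second is uniform binary signals observed through weak noisy monomials of bounded degree at least two, everywhere below the dynamical threshold of statistical physics.

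## 1 Introduction

In a *noisy inverse problem*, an unknown signal $X\in\mathbb R^d$ with prior $p$ is observed through

$$y=A(X)+\xi,\qquad \xi\sim\mathcal N(0,I).\tag{1}$$

The operator $A$ is known and may be nonlinear. Any nondegenerate noise covariance can be absorbed into it. The task is to sample the posterior $p(\cdot\mid y)$.

Training-free methods attempt this with a pretrained generative model, which supplies prior samples and prior scores (Chung et al., 2023; Zhang et al., 2025). They must approximate the posterior score along the generative trajectory, and the resulting errors accumulate. Under cryptographic assumptions, no efficient method succeeds on every problem (Gupta et al., 2024).

A²PS (Anonymous, 2027) responds by correcting errors late. Its authors observe that the posterior score becomes accessible near the generative endpoint, and they use Langevin *re-equilibration* to remove earlier errors. They leave guarantees for finite running time and imperfect scores open. The obstacle is that their argument needs the dynamics to forget its initial state. Near the endpoint, a realistic prior has many modes that Langevin dynamics does not leave in any feasible time.

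What, then, must re-equilibration forget? Our answer is that it suffices to forget the measured features $A(x)$, in mean square, *when the dynamics is started at the ground truth*. This is a property of dynamics that is already in equilibrium. Nevertheless, it yields a sampler that starts from the prior and reproduces the whole posterior, including features that the dynamics never mixes. We call this sampler *Re-Equilibrated Posterior Sampling* (REPS). It keeps the corrector of A²PS and replaces the guided predictor by a selection among states that the corrector has visited.

Our contributions are the following. All posterior-sampling guarantees are averages over $y$ drawn from (1).

- We prove an error identity for every prior and operator with a finite fourth moment. Up to an explicit remainder, the path-space KL error of REPS equals an equilibrium autocorrelation plus the error of the implemented dynamics (Theorem 3.1).
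- We obtain a finite-time guarantee for discretized Langevin dynamics with an $L^2$-accurate score, under a Sobolev condition on the prior and the operator (Proposition 3.3). For bounded smooth local image models, exponential decay of average point-to-set correlations makes the time polynomial (Theorem 5.1).
- For binary signals and dense monomial operators without a linear term, we prove that the required decorrelation holds everywhere below the dynamical threshold (Theorem 5.2). This range includes problems on which efficient guidance is predicted to fail at intermediate noise levels.

## 2 Preliminaries

We use two tools: a splitting of the measurement, and a norm that measures the slowly relaxing part of a function. We write $\pi(f)=\int f\,d\pi$ and assume throughout that

$$m_4:=\mathbb E|A(X)-\mathbb EA(X)|^4<\infty .$$

**Splitting the measurement.** Draw independent standard Gaussian vectors $\zeta_1,\dots,\zeta_N$ with average $\bar\zeta$, and set

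$$z_j=y+\sqrt N(\zeta_j-\bar\zeta).\tag{2}$$

The $z_j$ average to $y$. Comparing covariances shows that, given $X$, they are independent with law $\mathcal N(A(X),NI)$. Denote this density by $g(\cdot\mid X)$.

Let $\pi_j$ be the law of $X$ given $z_{1:j}$. Then $\pi_0=p$ and $\pi_N=p(\cdot\mid y)$. In general, $\pi_j$ is distributed as the posterior of the weaker measurement $y_s=\sqrt s\,A(X)+\xi$ with $s=j/N$.

**Re-equilibration.** A *re-equilibration kernel* $K_j$ is a Markov kernel that depends only on $z_{1:j}$ and preserves $\pi_j$. The main examples are $K_j=e^{-TL_j}$, where $-L_j$ generates a $\pi_j$-reversible process. For Langevin dynamics, the Dirichlet form $\mathcal E(f)=\langle f,Lf\rangle$ is $\pi(|\nabla f|^2)$.

For a reversible process, the resolvent $R=(I+TL)^{-1}$ is a self-adjoint Markov operator on $L^2(\pi)$. Define

$$\|a\|_T^2:=\langle a,Ra\rangle=\max_f\big\{2\langle a,f\rangle-\|f\|^2-T\mathcal E(f)\big\}.\tag{3}$$

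Completing the square shows that the objective at $f$ equals

$$\|a\|_T^2-\|f-Ra\|^2-T\mathcal E(f-Ra).\tag{4}$$

Taking $f=0$ gives $\|a\|_T^2=\|Ra\|^2+T\mathcal E(Ra)$. Also $\|a\|_T\le\|a\|$ and $\|a\|_T^2=\|a-\pi(a)\|_T^2+\pi(a)^2$.

## 3 Training-Free Posterior Sampling Without Mixing

### 3.1 Oracle Path and Sampler

We first describe an oracle process that generates its own measurement. Start from $x_0\sim p$. At stage $j$:

1. Apply $K_{j-1}$ successively $M$ times from $x_{j-1}$, obtaining $x^1,\dots,x^M$.
2. Choose $u$ uniformly from $\{1,\dots,M\}$ and put $x_j=x^u$.
3. Draw $z_j\sim g(\cdot\mid x_j)$.

This process is always in equilibrium: $x_j$ has law $\pi_j$ given $z_{1:j}$. A sampler is handed $z_j$ and cannot generate it. It can, however, choose $u$ from the oracle's conditional law given $z_j$.

**Algorithm 1 (REPS).**

> **Input:** measurement $y$, operator $A$, prior sampler, implemented kernels $\hat K_j$ depending only on $z_{1:j}$, integers $N,M$.
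>
> Form $z_1,\dots,z_N$ by (2), and draw $x_0\sim p$.
>
> For $j=1,\dots,N$:
> - Apply $\hat K_{j-1}$ successively $M$ times from $x_{j-1}$, obtaining $x^1,\dots,x^M$.
> - Choose $u$ with probability proportional to $g(z_j\mid x^u)$, and put $x_j=x^u$.
> - Record $W_j=M^{-1}\sum_v g(z_j\mid x^v)$.
>
> **Return** $x_N$.

Let $\mathbb P$ and $\mathbb Q$ be the joint laws of $z_{1:N}$, the visited states and the selected indices under the oracle and under Algorithm 1. Let $q_y$ be the law of the output given $y$.

### 3.2 Error Identity

(Proofs for this section are in Appendices A and B.)

Let $X^{(k)}$ result from $k$ applications of $K_j$ to the ground truth $X$. The *equilibrium autocorrelation* of the measured features is

$$C_j(k)=\mathbb E\big\langle A(X)-\pi_j(A),\;A(X^{(k)})-\pi_j(A)\big\rangle .$$

Define the *memory* and the *implementation error* by

$$\mathcal M=\frac1{2NM^2}\sum_{j=0}^{N-1}\sum_{u,v=1}^MC_j(|u-v|),\qquad 
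\mathcal I=M\sum_{j=0}^{N-1}\mathbb E\,\mathrm{KL}\big(K_j(X,\cdot)\,\|\,\hat K_j(X,\cdot)\big).$$

**Theorem 3.1.** *For any prior and operator with $m_4<\infty$, and any re-equilibration kernels,*

$$\mathbb E_y\,\mathrm{KL}\big(p(\cdot\mid y)\,\|\,q_y\big)\le \mathrm{KL}(\mathbb P\|\mathbb Q)=\mathcal M+\mathcal I+r_N,\qquad |r_N|\le\frac{m_4}{4N}.\tag{5}$$

The kernels need not be reversible or ergodic. For exact kernels and large $N$, small memory is necessary and sufficient for small path-space KL error. For the final sample alone, we claim only sufficiency.

**Corollary 3.2.** *If $K_j=e^{-TL_j}$ is reversible and $A_a$ denote the components of $A$, then*

$$\mathcal M\le\frac12\max_{j<N}\,\mathbb E\sum_a\|A_a-\pi_j(A_a)\|_T^2+\frac{\sqrt{m_4}}{2M}.\tag{6}$$

A spectral gap controls $\|f-\pi_j(f)\|_T$ for every function $f$, whereas (6) involves only the components of $A$. Moreover, traps count according to their probability, however long escape from them takes.

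### 3.3 Learned Scores and Practical Approach

**Learned scores.** Let $K_j$ be Langevin dynamics for $\pi_j$, run for time $T$. Let $\hat K_j$ be its Euler scheme with step $h$, where $T/h$ is an integer, and with $\nabla\log p$ replaced by a learned score $\hat s$.

**Proposition 3.3.** *Suppose that $p$ has a positive $C^2$ density, $A\in C^2$, and*

$$\Gamma:=\mathbb E_p\big[2\|\nabla^2\log p\|_F^2+2\|\nabla A\|_F^4+\|\nabla^2A\|_F^2\big]<\infty .$$

*If $\mathbb E_p|\hat s-\nabla\log p|^2\le\varepsilon_{\rm sc}^2$, then $\mathcal I\le\tfrac12NMT(\varepsilon_{\rm sc}^2+h\Gamma)$.*

An inexact prior sampler adds at most its own total variation (TV) error to that of the output.

**Remark 3.4 (Singular priors).** For an arbitrary data law $p_1$, take $p=p_1*\mathcal N(0,\rho^2I)$, the diffusion marginal near the endpoint. Then $\mathbb E_p\|\nabla^2\log p\|_F^2\le4d^2/\rho^4$. Suppose $y$ measures the clean signal $X_1$ instead of $X=X_1+\rho G$, where $G$ is standard Gaussian. The expected TV error, relative to the law of $X$ given $y$, then grows by at most $\mathbb E|A(X)-A(X_1)|$.

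**Reweighting.** A bounded amount of memory can be removed by repetition.

**Proposition 3.5.** *Suppose $\hat K_j=K_j$. Perform $n_{\rm run}\ge2$ independent runs with the same $z_{1:N}$, and select one with probability proportional to $\prod_jW_j$. Its output has expected TV error at most $(2\,\mathrm{KL}(\mathbb P\|\mathbb Q)+2)/\log n_{\rm run}$.*

## 4 Additional Related Work

**Annealed Langevin algorithms.** Xun et al. (2025) anneal by adding noise to the measurement, as in (2). They treat linear operators, globally or locally log-concave priors, and $L^4$-accurate scores. Huang et al. (2025) analyze annealing under weak Poincaré inequalities, which control all bounded functions. Guo et al. (2025) replace isoperimetry by the Wasserstein action of the annealing path. The action is an autocorrelation integrated over all lags, as in the linear-response theory of Sivak and Crooks (2012), so rare deep traps can make it very large. Theorem 3.1 uses finite lags only.

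**Sequential Monte Carlo.** Algorithm 1 is a single-ancestor version of waste-free sequential Monte Carlo (Dau and Chopin, 2022), applied to data tempering (Chopin, 2002). Finite-sample bounds for such methods use mixing or coverage assumptions (Lee and Santana-Gijzen, 2024; Le Fay et al., 2026; Golowich et al., 2026). Our oracle is an extended-space construction in the spirit of Andrieu et al. (2010). Grosse et al. (2015) also use the ground truth as an exact posterior sample. Proposition 3.5 is a standard importance-sampling argument; compare Chatterjee and Diaconis (2018).

**Disordered systems.** Montanari and Semerjian (2006) bound equilibrium relaxation by point-to-set correlations, and Appendix C adapts their idea. El Alaoui et al. (2023a) derive sampling from average spatial mixing for the random field Ising model.

For Ising mixed $p$-spin models, the earlier results known to us give spectral gaps at sufficiently high temperature (Adhikari et al., 2024; Anari et al., 2024), or normalized Wasserstein sampling within the range of stochastic localization (El Alaoui et al., 2023b). Huang et al. (2024) obtain TV guarantees for spherical models in that range. Appendix D adapts the cavity method (Talagrand, 2011) and pinning (Montanari, 2008) to the dynamical norm (3).

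## 5 Applications and Discussion

We address two questions. Can small memory be derived from a static property of an image model? Can re-equilibration succeed where accurate guidance is not expected to exist?

### 5.1 Local Operators on Images

**Setup.** Index the $d\ge4$ coordinates by a square grid in $\mathbb Z^2$, and let

$$p(x)\propto\exp\Big(-\tfrac12|x|^2-\sum_iU_i(x)\Big),\qquad A=(A_i)_i .$$

Each $U_i$ and $A_i$ is a real $C^2$ function of the pixels within sup-distance $r$ of $i$. These functions and their first two derivatives are bounded by $J$. Masking, subsampling, and smooth nonlinear blurring of bounded intensities $\tanh x_i$ have this form.

Let $\Lambda_i(\ell)$ be the set of pixels within sup-distance $\ell$ of $i$, and put

$$\chi(\ell)=\sup_{0\le s\le1}\frac1d\sum_i\mathbb E\Big(\mathbb E[A_i(X)\mid y_s,X_{\Lambda_i(\ell)^c}]-\mathbb E[A_i(X)\mid y_s]\Big)^2 .$$

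This is the average improvement in predicting a measured feature when all distant true pixels are revealed.

**Theorem 5.1.** *In this setting, suppose $\chi(\ell)\le C_0e^{-c_0\ell}$ for all $\ell\ge1$, with $c_0>0$. There is $C=C(r,J,C_0,c_0)$ with the following property for every $\varepsilon\in(0,\frac12)$. If $\varepsilon_{\rm sc}\le(\varepsilon/d)^C$ and the prior sampler has TV error at most $\varepsilon/2$, then Langevin REPS achieves $\mathbb E_y\mathrm{TV}(p(\cdot\mid y),q_y)\le\varepsilon$ using one prior sample and at most $(d/\varepsilon)^C$ score evaluations.*

The hypothesis concerns only typical data, typical boundary values and measured features. Other features may have long-range order.

### 5.2 Dense Polynomial Operators

**Setup.** Let $X$ be uniform on $\{\pm1\}^d$, and write $x_S=\prod_{i\in S}x_i$. Fix $D\ge2$ and $c_2,\dots,c_D\ge0$. Consider any operator

$$A(x)=\big(\sqrt{\lambda_S}\,x_S\big)_{2\le|S|\le D},\qquad 0\le\lambda_S\le\frac{c_{|S|}\,(|S|-1)!}{d^{|S|-1}}.\tag{7}$$

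This includes noisy rank-one tensor observations with arbitrary missing entries.

Re-equilibration is continuous-time Metropolis dynamics, in which each bit proposes a flip at rate one. Writing $x^{\oplus i}$ for $x$ with bit $i$ flipped, its Dirichlet form is $\mathcal E=\sum_i\mathcal E^i$, where

$$\mathcal E^i(f)=\tfrac12\sum_x\min\{\pi(x),\pi(x^{\oplus i})\}\,\big(f(x)-f(x^{\oplus i})\big)^2 .$$

With $G\sim\mathcal N(0,1)$, define

$$\theta(q)=\sum_{k=2}^Dc_kq^{k-1},\qquad\Psi(\gamma)=\mathbb E\tanh^2(\gamma+\sqrt\gamma\,G).$$

**Theorem 5.2.** *Suppose that*

$$\sup_{0<q\le1}\frac{\Psi(\theta(q))}q<1.\tag{8}$$

*There is $C=C(c_2,\dots,c_D)$ such that, for $d\ge C$ and every operator (7), REPS with Metropolis time $T=d^C$, $N=d^3$ and $M=d^2$ satisfies*

$$\mathbb E_y\,\mathrm{KL}\big(p(\cdot\mid y)\,\|\,q_y\big)\le C(c_2+1/d).$$

*If $c_2=0$, a single run has expected TV error $O(d^{-1/2})$. In every case, reweighting $d$ runs gives expected TV error $O(1/\log d)$. The expected running time is polynomial in $d$.*

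**The threshold.** With equality in (7), condition (8) describes the region below the dynamical threshold, beyond which equilibrium dynamics is predicted to retain memory (Kirkpatrick and Thirumalai, 1987; Ghio et al., 2024). We do not prove that prediction.

For a purely cubic operator, the threshold is numerically $c_3\approx3.2$. Ghio et al. (2024) predict that diffusion-based sampling already fails above $c_3\approx2.7$ in our normalization, because the denoiser becomes hard to compute at intermediate noise levels. Theorem 5.2 covers this entire gap.

**Only the endpoint is used.** Adding Gaussian noise and then sampling the prior's denoising conditional flips bits independently. Choose the small noise level at which the flip probability is $1/d$. Each single flip is then proposed with probability at least $1/(ed)$. The Metropolized move, run at rate $ed$, therefore has Dirichlet form at least $\mathcal E$. By (3), Theorem 5.2 holds for this kernel too.

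**Remark 5.3 (Spin glasses).** Under (8) the signal is not recoverable, so Theorem 5.2 concerns sampling and not reconstruction. When $c_2=0$, the law of $y$ is within $O(d^{-1/2})$ in TV of pure noise (Appendix D.4). Hence the same algorithm samples the Ising mixed $p$-spin measure proportional to $\exp(\sum_S\sqrt{\lambda_S}\,G_Sx_S)$, with independent standard Gaussian $G_S$. Its expected TV error is $O(d^{-1/2})$ whenever (8) holds.

## 6 Conclusion

Re-equilibration need not equilibrate. For data drawn from the model, it is enough that the measured features decorrelate in equilibrium at the given and all higher noise levels. This yields finite-time guarantees with learned scores, and it reaches the dynamical threshold for the operators (7).

The results concern REPS, not the unmodified A²PS algorithm. The polynomial exponents are not optimized. Worst-case measurements and dense operators with a linear term are not covered by our polynomial-time theorems.

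## References

- A. Adhikari, C. Brennecke, C. Xu, H.-T. Yau. Spectral gap estimates for mixed p-spin models at high temperature. *Probab. Theory Relat. Fields*, 2024.
- N. Anari, V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong. Universality of spectral independence with applications to fast mixing in spin glasses. *SODA*, 2024.
- C. Andrieu, A. Doucet, R. Holenstein. Particle Markov chain Monte Carlo methods. *JRSS B*, 2010.
- Anonymous. A²PS: Solving noisy inverse problems via asymptotically accurate posterior sampling in diffusion and flow models. Submitted to *ICLR*, 2027.
- D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.
- S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang. Sampling is as easy as learning the score. *ICLR*, 2023.
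- N. Chopin. A sequential particle filter method for static models. *Biometrika*, 2002.
- H. Chung et al. Diffusion posterior sampling for general noisy inverse problems. *ICLR*, 2023.
- H.-D. Dau, N. Chopin. Waste-free sequential Monte Carlo. *JRSS B*, 2022.
- A. El Alaoui, R. Eldan, R. Gheissari, A. Piana. Fast relaxation of the random field Ising dynamics. Preprint, 2023a.
- A. El Alaoui, A. Montanari, M. Sellke. Sampling from mean-field Gibbs measures via diffusion processes. Preprint, 2023b.
- R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*, 2020.
- D. Ghio, Y. Dandi, F. Krzakala, L. Zdeborová. Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective. *PNAS*, 2024.
- N. Golowich et al. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.
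- R. Grosse, Z. Ghahramani, R. Adams. Sandwiching the marginal likelihood using bidirectional Monte Carlo. Preprint, 2015.
- D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- W. Guo, M. Tao, Y. Chen. Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling. *ICLR*, 2025.
- S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. *ICML*, 2024.
- B. Huang, S. Mohanty, A. Rajaraman, D. X. Wu. Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. *STOC*, 2025.
- B. Huang, A. Montanari, H. T. Pham. Sampling from spherical spin glasses in total variation via algorithmic stochastic localization. Preprint, 2024.
- T. Kirkpatrick, D. Thirumalai. p-spin-interaction spin-glass models: Connections with the structural glass problem. *Phys. Rev. B*, 1987.
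- H. Lee, M. Santana-Gijzen. Convergence bounds for sequential Monte Carlo on multimodal distributions using soft decomposition. arXiv:2405.19553, 2024.
- Y. Le Fay, N. Chopin, M. Vihola. On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352, 2026.
- A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- A. Montanari, G. Semerjian. Rigorous inequalities between length and time scales in glassy systems. *J. Stat. Phys.*, 2006.
- D. Sivak, G. Crooks. Thermodynamic metrics and optimal paths. *Phys. Rev. Lett.*, 2012.
- M. Talagrand. *Mean Field Models for Spin Glasses*. Springer, 2011.
- Z. Xun, S. Gupta, E. Price. Posterior sampling by combining diffusion models with annealed Langevin dynamics. *NeurIPS*, 2025.
- B. Zhang et al. Improving diffusion inverse problem solving with decoupled noise annealing. *CVPR*, 2025.

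## A Proof of the Error Identity

We use two Gaussian-channel identities (Guo et al., 2005; Eldan, 2020). Let $a$ be a random vector with finite fourth moment, and let $e(t)$ be its minimum mean squared error given $\sqrt t\,a+\xi$. Then

$$I(a;\sqrt t\,a+\xi)=\frac12\int_0^te(r)\,dr,\qquad e(0)-e(t)=\int_0^t\mathbb E\|\mathrm{Cov}(a\mid\sqrt r\,a+\xi)\|_F^2\,dr.\tag{9}$$

### A.1 Proof of Theorem 3.1

*The oracle is exact.* We show by induction that under $\mathbb P$, the pair $(x_j,z_{1:j})$ has the law of $(X,z_{1:j})$. Given $z_{1:j-1}$, the state $x_{j-1}$ has law $\pi_{j-1}$. By invariance, so does every $x^u$, and hence so does $x_j$. The oracle then draws $z_j$ exactly as the model does, which completes the induction.

Since $y$ is the average of the $z_j$ and has the same law under $\mathbb P$ and $\mathbb Q$, data processing gives the inequality in (5).

*Chain rule.* Order the variables of stage $j$ as the block $\mathbf x=(x^1,\dots,x^M)$, then $z_j$, then $u$. We compare their conditional laws given all preceding variables.

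- Within the block, the transitions are $K_{j-1}$ under $\mathbb P$ and $\hat K_{j-1}$ under $\mathbb Q$. Under $\mathbb P$ each input has law $\pi_{j-1}$ given $z_{1:j-1}$. Over all stages, these transitions contribute $\mathcal I$.
- Under $\mathbb P$, the density of $z_j$ is $M^{-1}\sum_ug(\cdot\mid x^u)$. Under $\mathbb Q$ it is $\int g(\cdot\mid x)\,\pi_{j-1}(dx)$, because earlier moves use only $z_{1:j-1}$ and independent randomness. The latter is also the $\mathbb P$-density of $z_j$ given only $z_{1:j-1}$. The contribution is thus $I_{\mathbb P}(\mathbf x;z_j\mid z_{1:j-1})$.
- By Bayes' rule, $u$ has the same conditional law under both measures and contributes zero.

*The information term.* Work under $\mathbb P$. The block is independent of $z_j$ given $A(x_j)$ and $z_{1:j-1}$, so

$$I(\mathbf x;z_j\mid z_{1:j-1})=I(A(x_j);z_j\mid z_{1:j-1})-I(A(x_j);z_j\mid z_{1:j-1},\mathbf x).$$

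By (9), this equals $\frac12\int_0^{1/N}(e_1(t)-e_2(t))\,dt$. Here $e_1$ and $e_2$ are the errors of estimating $A(x_j)$ under the two conditionings.

The conditional mean of $A(x_j)$ given the block is the block average. Orthogonality and stationarity give

$$e_1(0)-e_2(0)=\mathbb E\Big|\frac1M\sum_uA(x^u)-\pi_{j-1}(A)\Big|^2=\frac1{M^2}\sum_{u,v}C_{j-1}(|u-v|).$$

Every conditional covariance $\Sigma$ of $A(x_j)$ satisfies $\mathbb E\|\Sigma\|_F^2\le\mathbb E(\operatorname{tr}\Sigma)^2\le m_4$. By (9), both $e_1(0)-e_1(t)$ and $e_2(0)-e_2(t)$ lie in $[0,tm_4]$. The information term therefore differs from $(e_1(0)-e_2(0))/(2N)$ by at most $m_4/(4N^2)$. Summing over $j$ proves (5). ∎

### A.2 Proof of Corollary 3.2

We have $C_j(0)\le\sqrt{m_4}$. For $k\ge1$, the operator inequality $e^{-kTL_j}\preceq(I+TL_j)^{-1}$ gives $C_j(k)\le\mathbb E\sum_a\|A_a-\pi_j(A_a)\|_T^2$. Substitute these bounds into the definition of $\mathcal M$. ∎

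### A.3 Proof of Proposition 3.5

Condition on $z_{1:N}$. The factorization in A.1 shows that $w=d\mathbb P/d\mathbb Q$ is proportional to $\prod_jW_j$. It has conditional mean one under $\mathbb Q$.

Write $k=n_{\rm run}$, and let $w_2,\dots,w_k$ be the weights of the other runs. By Jensen's inequality, the density of the selected run relative to $\mathbb P$ is

$$k\,\mathbb E\big[(w+w_2+\dots+w_k)^{-1}\,\big|\,w\big]\ge\frac k{w+k}.$$

The expected TV error is therefore at most

$$\mathbb E_{\mathbb P}\frac w{w+k}\le\mathbb P(w>\sqrt k)+k^{-1/2}.$$

Since $w(\log w)_-\le1/e$, we have $\mathbb E_{\mathbb P}(\log w)_+\le\mathrm{KL}(\mathbb P\|\mathbb Q)+1/e$. Markov's inequality and $k^{-1/2}\le2/(e\log k)$ finish the proof. ∎

## B Learned Scores

### B.1 Proof of Proposition 3.3

Let $b=\nabla\log\pi_j$ and $\hat b=b+\hat s-\nabla\log p$. Let $V_t$ be the stationary Langevin diffusion with drift $b$. It is non-explosive and reversible because $\pi_j$ is a positive $C^2$ probability density.

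Write $\underline t=h\lfloor t/h\rfloor$. Girsanov's theorem with localization, as in Chen et al. (2023), bounds the $\pi_j$-average KL error of one transition by

$$\frac14\int_0^T\mathbb E|b(V_t)-\hat b(V_{\underline t})|^2\,dt .$$

For $f\in C^1$, truncated if necessary, reversibility gives

$$\mathbb E|f(V_t)-f(V_0)|^2=2\langle f,(I-e^{-tL_j})f\rangle\le2t\,\pi_j(|\nabla f|^2).$$

Applying this to each component of $b$ bounds the KL error by $\frac T2\big[\pi_j(|b-\hat b|^2)+h\,\pi_j(\|\nabla b\|_F^2)\big]$.

Now average over the data. Since $\mathbb E\pi_j=p$, the first term in brackets has mean at most $\varepsilon_{\rm sc}^2$. For the second,

$$\nabla b(X)=\nabla^2\log p(X)-\frac jN\nabla A(X)^\top\nabla A(X)+\sum_a\omega_a\nabla^2A_a(X).$$

Here $\omega=N^{-1}\sum_{i\le j}(z_i-A(X))$ has law $\mathcal N(0,\frac jNI)$ and is independent of $X$. Hence $\mathbb E\|\nabla b(X)\|_F^2\le\Gamma$. Summing over the $NM$ transitions proves the claim. ∎

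### B.2 Proof of Remark 3.4

Tweedie's formula gives $\nabla^2\log p(X)=\rho^{-2}(\mathrm{Cov}(G\mid X)-I)$. Its mean squared Frobenius norm is at most $\rho^{-4}(\mathbb E|G|^4+d)\le4d^2\rho^{-4}$.

The two joint laws of $(X,y)$ differ in TV by at most $\frac12\mathbb E|A(X)-A(X_1)|$. The same bound then holds for their $y$-marginals, and so for the two joint laws of the output and $y$. The triangle inequality gives the claim. ∎

## C Proof of Theorem 5.1

Constants here depend only on $r,J,C_0,c_0$. Fix $s$ and $i$. Let $\pi$ be the posterior given $y_s$, and let $\Lambda=\Lambda_i(\ell)$. Let $C_\Lambda$ be the supremum, over outside values, of the Poincaré constants of $\pi(\cdot\mid x_{\Lambda^c})$.

Write $A_i-\pi(A_i)=a_1+a_2$, where $a_2=A_i-\pi(A_i\mid x_{\Lambda^c})$. Since $a_2$ has conditional mean zero, $\langle a_2,f\rangle\le J\sqrt{C_\Lambda\mathcal E(f)}$ for every $f$. By (3),

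$$\|A_i-\pi(A_i)\|_T^2\le2\|a_1\|^2+2J^2\min\{1,C_\Lambda/T\}.\tag{10}$$

We next bound $C_\Lambda$. Each conditional law is a standard Gaussian tilted by $\exp(\sum_k\psi_k)$, where

$$\psi_k=-U_k+\sqrt s\,(y_s)_kA_k-\tfrac s2A_k^2,\qquad\|\psi_k\|_\infty\le C(1+|\xi_k|).$$

Recursively bisect the longer side of $\Lambda$ until single pixels remain. Attach each relevant $\psi_k$ to the smallest rectangle in this tree that contains $\Lambda_k(r)\cap\Lambda$. Terms attached to an internal rectangle lie near its cut, and each leaf receives $O(1)$ terms. Side lengths decrease geometrically, so every root-to-leaf path carries $O(\ell)$ distinct terms.

The Poincaré constant of a product is the maximum over its factors, and a tilt by $e^\psi$ multiplies it by at most $e^{2\|\psi\|_\infty}$ (Bakry et al., 2014, Chapter 4). Induction up the tree gives

$$\log C_\Lambda\le C\max_{\text{paths}}\sum_{k\text{ on the path}}(1+|\xi_k|).$$

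There are $O(\ell^2)$ paths. An exponential Markov inequality and a union bound show that $C_\Lambda\le e^{C\ell}$ except with probability $e^{-\ell}$. Summing (10) over $i$ gives

$$\mathbb E\sum_i\|A_i-\pi(A_i)\|_T^2\le Cd\big(\chi(\ell)+e^{-\ell}+e^{C\ell}/T\big).$$

Take $\ell$ to be a large multiple of $\log(d/\varepsilon)$, and then $T$ a large power of $d/\varepsilon$. Both $m_4$ and $\Gamma$ are at most $Cd^2$. Polynomial choices of $N$, $M$, $1/h$ and $1/\varepsilon_{\rm sc}$ now make (5) at most $\varepsilon^2/2$, by Corollary 3.2 and Proposition 3.3. Pinsker's inequality gives TV error $\varepsilon/2$, and the prior sampler adds at most $\varepsilon/2$. ∎

## D Decorrelation Below the Dynamical Threshold

Adding one bit to the model changes Dirichlet forms by only a bounded factor. We use this to bound the slow part of the new bit by the slow parts of the old bits at a shorter time. The bound follows the map $\Psi\circ\theta$, which contracts by (8).

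### D.1 Definitions

Constants $C$ depend only on $c_2,\dots,c_D$. Fix $\eta\in(0,\frac14)$ such that $\Psi(\theta(q))\le(1-4\eta)q$ on $[0,1]$. The function $1-\Psi$ is the minimum mean squared error of a uniform sign. By (9), $\Psi$ is nondecreasing and 1-Lipschitz, with $\Psi(0)=0$.

Fix $s\in[0,1]$. The weights $s\lambda_S$ also satisfy (7). Relabel the coordinates by a uniform random permutation known to the observer, and include it in all expectations. This makes the model exchangeable. For $n\le d$, let $\mu_n$ be the posterior of the first $n$ bits given the entries of $y_s$ indexed by $S\subseteq[n]$.

For $F\subseteq[n]$, *freezing* $F$ means using the form $\mathcal E_F=\sum_{i\notin F}\mathcal E^i$ on $L^2(\mu_n)$. Write $L_F$, $R_{F,T}$ and $\|\cdot\|_{F,T}$ for the corresponding objects, and put

$$b(n,\ell,T)=\mathbb E\|x_i\|_{F,T}^2,\qquad|F|=\ell,\quad i\notin F .$$

By (3), $b$ lies in $[0,1]$, increases with $\ell$, and decreases with $T$.

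Through D.3, fix $F$ with $|F|=\ell$ and $\ell+2D<n$, and write

$$R=R_{F,T},\qquad m_i=Rx_i,\qquad m_S=\prod_{i\in S}m_i,$$

$$B=b(n,\ell+2D,T/2),\qquad\Delta=B-b(n,\ell,T).$$

Multiplication by a frozen bit is an isometry that commutes with the generator. Freezing all but one unfrozen bit of $S$ therefore gives

$$\mathbb E\|Rx_S\|^2\le\mathbb E\|x_S\|_{F,T}^2\le b(n,\ell+|S|-1,T)\le B\qquad(S\not\subseteq F,\ |S|\le2D).\tag{11}$$

For $1\le|S|<D$, let $w_S=c_{|S|+1}|S|!/d^{|S|}$. Expanding powers of a sum gives, for $m\in[-1,1]^n$ and $U\subseteq[n]$,

$$\sum_Sw_Sm_S^2\le\theta(|m|^2/d),\qquad\sum_{S\subseteq U}w_S\le\theta(|U|/d),\qquad\sum_{S\ni i}w_S\le C/d.\tag{12}$$

### D.2 Two Approximation Lemmas

**Lemma D.1.** *If $|S|\le2D$, then $\mathbb E\|Rx_S-m_S\|^2\le C\Delta$.*

*Proof.* Take $i\in S$ and let $S'=S\setminus\{i\}$. If $i\in F$, then $Rx_S=m_iRx_{S'}$ exactly. Otherwise, put

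$$F'=F\cup S',\qquad u=R_{F',T/2}\,x_i,\qquad\delta=\|x_i\|_{F',T/2}^2-\|x_i\|_{F,T}^2 .$$

Then $\mathbb E\delta\le\Delta$. Since $\mathcal E_{F'}\le\mathcal E_F$, the objective (3) for $(F',T/2)$, evaluated at $m_i$, is at least $\|x_i\|_{F,T}^2+\frac T2\mathcal E_F(m_i)$. By (4),

$$\|m_i-u\|^2+\tfrac T2\mathcal E_{F'}(m_i-u)+\tfrac T2\mathcal E_F(m_i)\le\delta .$$

In particular, $T\mathcal E_{F'}(u)\le4\delta$.

The resolvent equation for $u$ gives $x_S=x_{S'}u+\frac T2L_{F'}(x_{S'}u)$. Hence

$$Rx_S-m_iRx_{S'}=R\big[\tfrac T2L_{F'}(x_{S'}u)\big]+R[x_{S'}(u-m_i)]+\big(R[x_{S'}m_i]-m_iRx_{S'}\big).$$

By (3), the first term has squared norm at most

$$\max_f\{T\mathcal E_{F'}(x_{S'}u,f)-T\mathcal E_{F'}(f)\}=\tfrac T4\mathcal E_{F'}(u)\le\delta .$$

The second has squared norm at most $\delta$. By Jensen's inequality and $I-R\preceq TL_F$, the third has squared norm at most

$$\sum_{x,x'}\mu_n(x)R(x,x')\big(m_i(x')-m_i(x)\big)^2\le2T\mathcal E_F(m_i)\le4\delta .$$

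Thus $\|Rx_S-m_iRx_{S'}\|\le4\sqrt\delta$. Remove the elements of $S$ one at a time, using $|m_i|\le1$. ∎

**Lemma D.2.** *Let $\nu$ be a probability measure on $\{\phi:|\phi|^2=v\}$, where $v\le\theta(1)$, with mean $\bar\phi$ and covariance $\Sigma$. Let $H(\phi)=\langle G,\phi\rangle$ for a standard Gaussian vector $G$, and set*

$$\mathcal G(\nu)=e^{-v/2}\,\mathbb E_G\frac{\nu(\sinh H)^2}{\nu(\cosh H)}.$$

*Then $\sqrt{\mathcal G(\nu)}\le\sqrt{\Psi(|\bar\phi|^2)}+C\|\Sigma\|_F$.*

*Proof.* Put $a_\pm=\nu(e^{\pm H-v/2})$ and $\bar a_\pm=e^{\pm\langle G,\bar\phi\rangle-|\bar\phi|^2/2}$. With $\varphi(a,a')=(a-a')/\sqrt{2(a+a')}$, a Gaussian change of measure gives

$$\mathcal G(\nu)=\mathbb E\varphi(a_+,a_-)^2,\qquad\Psi(|\bar\phi|^2)=\mathbb E\varphi(\bar a_+,\bar a_-)^2 .$$

Both pairs lie in the convex set $\{a,a'\ge0,\ a+a'\ge2e^{-v/2}\}$, on which $\varphi$ is $C$-Lipschitz. By symmetry, it suffices to prove $\mathbb E(a_+-\bar a_+)^2\le C\|\Sigma\|_F^2$.

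Let $V=\phi-\bar\phi$ and $\alpha=\langle V,\bar\phi\rangle$, and use primes for independent copies. Gaussian integration gives

$$\mathbb E(a_+-\bar a_+)^2=e^{|\bar\phi|^2}\Big[(\nu(e^\alpha)-1)^2+\nu^{\otimes2}\big(e^{\alpha+\alpha'}(e^{\langle V,V'\rangle}-1)\big)\Big].$$

All exponents are bounded, $\nu(V)=0$, and $\nu(\alpha^2)\le v\|\Sigma\|_{\rm op}$. The first term in brackets is therefore at most $C\|\Sigma\|_{\rm op}^2$.

Using $e^t-1\le t+Ct^2$, the second term is at most $|\nu(e^\alpha V)|^2+C\|\Sigma\|_F^2$. Finally,

$$|\nu(e^\alpha V)|^2=|\nu((e^\alpha-1)V)|^2\le\|\Sigma\|_{\rm op}\,\nu((e^\alpha-1)^2)\le C\|\Sigma\|_{\rm op}^2.\qquad∎$$

### D.3 Adding One Bit

**Lemma D.3.** *Let $\ell+2D<n<d$ and $T'\ge T$, and put $\vartheta=\theta((\ell+D)/d)$. Then*

$$b(n+1,\ell,T')\le\Big(1-2\eta+\frac{CT}{T'}+\frac Cd\Big)B+C\Delta+C\vartheta+\frac2{T'}+e^{-d}.$$

*Proof.* Write $\mu=\mu_n$ and call the new bit $\tau$. The new observations are $Z=X_{n+1}\Phi(X_{1:n})+G$, where

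$$\Phi(x)_S=\sqrt{\hat w_S}\,x_S,\qquad\hat w_S=s\lambda_{S\cup\{n+1\}}\le w_S .$$

The number $v=|\Phi(x)|^2\le\theta(1)$ does not depend on $x$. Put $H(x)=\langle Z,\Phi(x)\rangle$ and $\mathcal Z=\mu(\cosh H)$. Then

$$\mu_{n+1}(x,\tau)=\mu(x)e^{\tau H(x)}/(2\mathcal Z).$$

Given the old observations and the permutation, $Z$ has density $e^{-v/2}\mathcal Z$ relative to the standard Gaussian law.

**Step 1: comparing Dirichlet forms.** For fixed $x$, consider the linear map $Z\mapsto(H(x)-H(x^{\oplus i}))_{i\le n}$. It has rank at most $d$. By Cauchy–Schwarz and the last bound in (12), its squared operator norm is at most $C/d$.

Since $\Pr(\chi_d^2>10d)\le e^{-2d}$ and $|\Phi|^2=v$, a union bound over $x$ shows that, except with probability $e^{-d}$,

$$\max_x\sum_i\big(H(x)-H(x^{\oplus i})\big)^2\le C.\tag{13}$$

Assume (13). A superscript $+$ will refer to $\mu_{n+1}$. Let $f=R^+_{F,T'}\tau$, so that $|f|\le1$, and define

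$$\omega_\tau=\frac{e^{\tau H}}{2\cosh H},\qquad u(x)=\sum_\tau\omega_\tau(x)f(x,\tau),\qquad\partial f(x)=f(x,1)-f(x,-1).$$

The part of the Dirichlet form belonging to the new bit satisfies

$$\mathcal Z\,\mathcal E^{+,n+1}(f)=\tfrac12\mu\big(e^{-|H|}(\partial f)^2\big),\qquad\|f-u\|_{L^2(\mu_{n+1})}^2\le\mathcal E^{+,n+1}(f).\tag{14}$$

The inequality uses $1/(4\cosh H)\le e^{-|H|}/2$.

For $x'=x^{\oplus i}$,

$$u(x)-u(x')=\sum_\tau\omega_\tau(x)\big(f(x,\tau)-f(x',\tau)\big)+\big(\omega_1(x)-\omega_1(x')\big)\partial f(x').$$

By (13), $|H(x)-H(x')|\le C$. Together with $\cosh H\ge1$, this gives

$$\min\{\mu(x),\mu(x')\}\,\omega_\tau(x)\le C\mathcal Z\min\{\mu_{n+1}(x,\tau),\mu_{n+1}(x',\tau)\},$$

$$|\omega_1(x)-\omega_1(x')|\le Ce^{-2|H(x')|}\,|H(x)-H(x')| .$$

Square the expression for $u(x)-u(x')$, apply Jensen's inequality to its first term, and sum over edges with weights $\min\{\mu(x),\mu(x')\}$. The second term is controlled by (13) and (14). We obtain

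$$\mathcal E_F(u)\le C_1\mathcal Z\,\mathcal E_F^+(f).$$

In $L^2(\mu_{n+1})$ we have $\|f\|\ge\|u\|$. By (14), also $2\langle\tau,f-u\rangle\le\frac{T'}2\mathcal E_F^+(f)+2/T'$. Since $f$ attains the maximum in (3),

$$\|\tau\|_{F,T'}^2\le\frac2{T'}+\frac1{\mathcal Z}\Big[2\mu(u\sinh H)-\mu(u^2\cosh H)-\frac{T'}{2C_1}\mathcal E_F(u)\Big].\tag{15}$$

**Step 2: averaging over the old dynamics.** For functions $a,\psi$ and any constant $c$, the identity $a-Ra=TL_FR(a-c)$ gives

$$|\mu(\psi(a-Ra))|\le\sqrt{T\mathcal E_F(\psi)}\;\|a-c\|_{F,T}.$$

Apply this to $(\psi,a,c)=(u,\sinh H,0)$ and $(u^2,\cosh H,e^{v/2})$. Since $|u|\le1$, we have $\mathcal E_F(u^2)\le4\mathcal E_F(u)$. Young's inequality absorbs the factors involving $\mathcal E_F(u)$ into the last term of (15). Maximizing pointwise in $u$ then bounds the bracket in (15) by

$$\mu\Big(\frac{(R\sinh H)^2}{R\cosh H}\Big)+\frac{CT}{T'}\Big(\|\sinh H\|_{F,T}^2+\|\cosh H-e^{v/2}\|_{F,T}^2\Big).$$

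This bound is nonnegative, and $R$ does not depend on $Z$. When we take expectations, the density $e^{-v/2}\mathcal Z$ cancels the factor $1/\mathcal Z$ in (15). Outside the event (13), we use $\|\tau\|_{F,T'}^2\le1$.

Let $\nu_x$ be the image of $R(x,\cdot)$ under $\Phi$, and let $\kappa(x,x')=\langle\Phi(x),\Phi(x')\rangle$. Gaussian integration gives

$$b(n+1,\ell,T')\le\mathbb E\sum_x\mu(x)\mathcal G(\nu_x)+\frac{CT}{T'}\,\mathbb E\sum_{x,x'}\mu(x)R(x,x')\big(e^{\kappa(x,x')}-1\big)+\frac2{T'}+e^{-d}.\tag{16}$$

Since $e^\kappa-1\le\kappa+C\kappa^2$, the double sum is at most

$$\sum_Sw_S\|x_S\|_{F,T}^2+C\sum_{S,S'}w_Sw_{S'}\|x_{S\triangle S'}\|_{F,T}^2 .$$

By (12), the terms with $S\subseteq F$ in the first sum, and those with $S'\subseteq S\cup F$ in the second, have total weight at most $C\vartheta$. Inequality (11) applies to all remaining terms. The double sum in (16) thus has expectation at most $C(B+\vartheta)$.

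**Step 3: the main term.** Let $\bar\phi$ and $\Sigma$ be the mean and covariance of $\nu_x$. Extend $\Phi$ multilinearly to $[-1,1]^n$, and put

$$\bar q=|m(x)|^2/d,\qquad\mathrm{err}=|\bar\phi-\Phi(m(x))|^2+\|\Sigma\|_F^2 .$$

By (12), $|\Phi(m(x))|^2\le\theta(\bar q)$. Lemma D.2, the properties of $\Psi$, and Young's inequality give, for $0<\epsilon\le1$,

$$\mathcal G(\nu_x)\le\Psi(\theta(\bar q))+3\epsilon\,\theta(\bar q)+(C/\epsilon)\,\mathrm{err}.$$

Fix $\epsilon$ with $3\epsilon\theta(1)\le\eta$. The first two terms then sum to at most $\min\{(1-3\eta)\bar q,\,4\theta(\bar q)\}$.

Write $\bar q=q+\ell/d$, where $q=d^{-1}\sum_{i\notin F}m_i^2$. If $\ell/d\le\eta q$, the minimum is at most $(1-2\eta)q$. Otherwise $\bar q\le C\ell/d$, and the minimum is at most $C\vartheta$. Since $\mathbb E\mu(q)\le B$,

$$\mathbb E\sum_x\mu(x)\mathcal G(\nu_x)\le(1-2\eta)B+C\vartheta+C\,\mathbb E\mu(\mathrm{err}).\tag{17}$$

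It remains to bound $\mathbb E\mu(\mathrm{err})$. Lemma D.1 bounds the contribution of $|\bar\phi-\Phi(m)|^2$ by $C\Delta$. For the covariance,

$$\|\Sigma\|_F^2\le\sum_{S,S'}w_Sw_{S'}\big(Rx_{S\triangle S'}-Rx_S\,Rx_{S'}\big)^2 .$$

The pairs $(S,S')$ fall into three classes.

- Disjoint pairs contribute at most $C\Delta$, by Lemma D.1.
- Intersecting pairs with $S'\subseteq S\cup F$ have total weight at most $C\vartheta$.
- The other intersecting pairs have total weight at most $C/d$. For these, neither $S'$ nor $S\triangle S'$ lies in $F$, so by (11) each squared term has mean at most $4B$.

Hence $\mathbb E\mu(\mathrm{err})\le C(\Delta+\vartheta+B/d)$. Combining this with (16) and (17) proves the lemma. ∎

### D.4 Proof of Theorem 5.2

*One contraction.* Fix a large integer $I_0$, and let $W=I_02^{I_0}$. Given $n,\ell,T$ with $\ell+2DI_0<n<d$, set

$$\ell_k=\ell+2D(I_0-k),\qquad b_k=b(n,\ell_k,2^kT),\qquad0\le k\le I_0 .$$

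The $b_k$ are nonnegative and nonincreasing. Some $k\ge1$ therefore has $b_{k-1}-b_k\le b_0/I_0$.

Apply Lemma D.3 at $(\ell_k,2^kT)$ with $T'=WT$. There $B=b_{k-1}\le b_0$ and $\Delta\le b_0/I_0$, and the ratio of the two times is at most $1/I_0$. If $I_0$ and $d$ exceed a constant, monotonicity in $\ell$ gives

$$b(n+1,\ell,WT)\le(1-\eta)\,b(n,\ell+2DI_0,T)+C\theta\Big(\frac{\ell+2DI_0+D}d\Big)+\frac2T+e^{-d}.\tag{18}$$

*Iteration.* Let $k_*=\lceil2\eta^{-1}\log d\rceil$, and define

$$\beta_k=b\big(d-k,\;D+2DI_0k,\;W^{k_*-k}d^2\big),\qquad0\le k\le k_* .$$

For large $d$, inequality (18) applies at every step. Since $\theta(tq)\le t^D\theta(q)$ for $t\ge1$, it gives

$$\beta_k\le(1-\eta)\beta_{k+1}+C(k+1)^D\theta(1/d)+3d^{-2}.$$

We have $\beta_{k_*}\le1$ and $(1-\eta)^{k_*}\le d^{-2}$, and the series $\sum_k(1-\eta)^k(k+1)^D$ converges. Consequently,

$$b(d,D,T)\le C\big(\theta(1/d)+d^{-2}\big)\le C\big(c_2/d+d^{-2}\big)\qquad\text{for all }T\ge W^{k_*}d^2 .$$

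The required time is polynomial in $d$, and all bounds are uniform in $s$.

*Conclusion.* The upper bounds in (7) are invariant under relabeling and sum to at most $d\,\theta(1)$. Using the middle inequality of (11) with $F=\varnothing$, we obtain for the original operator

$$\sum_S\lambda_S\,\mathbb E\|x_S\|_T^2\le C(c_2+1/d),\qquad0\le s\le1.\tag{19}$$

The Metropolis dynamics is simulated exactly, so $\mathcal I=0$. Also $m_4\le Cd^2$. With $N=d^3$ and $M=d^2$, Theorem 3.1 and Corollary 3.2 give $\mathrm{KL}(\mathbb P\|\mathbb Q)\le C(c_2+1/d)$. Pinsker's inequality and Proposition 3.5 give the two TV bounds. A run proposes $NMTd$ flips in expectation, each at polynomial cost. ∎

*Proof of Remark 5.3.* By (9), (19), and $\pi(x_S)^2\le\|x_S\|_T^2$,

$$\mathrm{KL}\big(\mathrm{Law}(y)\,\|\,\mathcal N(0,I)\big)=\tfrac12\mathbb E|A(X)|^2-I(X;y)=\frac12\int_0^1\mathbb E\big|\mathbb E[A(X)\mid y_s]\big|^2ds\le C(c_2+1/d).$$

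For $c_2=0$, the two laws are within $O(d^{-1/2})$ in TV. The sampling error is a function of $y$ with values in $[0,1]$, so its expectation changes by at most that amount. ∎
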